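# Near-Optimal Classical and Quantum Bounds for Distributed Mean Estimation under Every Family of Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed mean estimation when the $n$ input vectors have average $\ell_1$ norm at most one. The server must answer a given family of linear queries about the mean, with $\ell_2$ or $\ell_\infty$ error $\varepsilon$ and success probability $9/10$. For every query family we determine both the classical and the quantum communication cost, up to factors polylogarithmic in $n$, $1/\varepsilon$, the dimension and the number of queries. If $H$ is the metric entropy of the set of possible answers, the two costs are
$$n+\max_{m\le n} mH(\sqrt m\,\varepsilon)\quad\text{bits}\qquad\text{and}\qquad n+\max_{m\le n} mH(m\varepsilon)\quad\text{qubits}.$$
The quantum protocol needs no prior entanglement, while the lower bound allows any amount. For frequencies, ranks and halfspaces in fixed dimension, quantum aggregation costs essentially no more than contacting the clients and writing down the answer. Classical aggregation can be polynomially more expensive.

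## 1 Introduction

Suppose that $n$ clients hold vectors $X_1,\dots,X_n\in\mathbb R^d$ and a server wants their mean $X$. *Distributed mean estimation* (DME) asks how much communication this takes. Huang, Huang, Wang and Yi [12] showed that the total $\ell_1$ norm of the inputs controls the cost when the error is Euclidean. This explains why sparse inputs are cheap.

The cost also depends on what the mean is used for. The vectors may be sparse coefficients in a dictionary, in which case the server needs the vector that they represent. They may be histograms, in which case the server needs frequencies, ranks or geometric range counts. In each case the target is $AX$ for a known matrix $A$. These problems have mostly been studied one matrix at a time.

This paper treats all matrices at once. It also asks whether the resulting limits survive quantum communication. One obstacle applies to any kind of communication: a client whose input visibly changes the answer must transmit that change. Classical protocols face a second obstacle, identified in [12]: the errors made on different clients add up. We show that, up to polylogarithmic factors, these two obstacles determine the classical cost, and the first alone determines the quantum cost.

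### 1.1 Problem definition and notation

Let $F_1=\sum_i\|X_i\|_1$. We scale the inputs so that $F_1\le n$, so $X$ lies in the unit $\ell_1$ ball $B_1^d$. A matrix $A\in\mathbb R^{M\times d}$ and an exponent $p\in\{2,\infty\}$ are known to everyone, and $\max_j\|Ae_j\|_p=1$. Given $0<\varepsilon\le1/2$, the server must output $\hat Y$ with
$$\Pr\big[\|\hat Y-AX\|_p\le\varepsilon\big]\ge 9/10$$
on every input.

Each client has a private link to the server. The server chooses which link to use next, and a client speaks only when asked. The length and direction of each message are determined by the classical bits already sent on that link. Rounds are unlimited and local computation is free.

The cost is the expected number of bits and qubits sent in both directions, on the worst input. We write $\mathcal C_{\rm cl}$ and $\mathcal C_{\rm qu}$ for the optimal classical and quantum costs.

Let $H(\delta)$ be the logarithm of the largest size of a set in $B_1^d$ whose distinct points satisfy $\|A(x-x')\|_p>\delta$. Logarithms are to base two. Put $L=\log(2ndM)$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $L+\log(1/\varepsilon)$. We write $|\cdot|$ for the Euclidean norm, and $m$ always ranges over positive integers.

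### 1.2 Previous results

Suresh et al. [23] obtained tight bounds for dense DME. For $A=I$, $p=2$ and mean square error of order $1/C$, the bound of [12] is $\Theta(C\log(1+nd/C))$ bits for $n\le C\le nd/4$, apart from initialization. Frequencies and ranks cost about $\sqrt n/\varepsilon$ bits when $n\le\varepsilon^{-2}$ [14, 24]. Huang and Yi [13] related the communication cost of $\varepsilon$-approximations to discrepancy.

Quantum estimation of vector means has been studied in query models [2, 7, 11]. These works give bounds for classes such as all vectors of bounded norm. Our goal is a bound for each individual matrix. Moreover, directly simulating a query to distributed data contacts every client, which multiplies the cost by $n$. Multiparty quantum communication has been studied for disjointness [16], regression [21] and ring all-reduce [10].

Several of our tools come from earlier work:

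- Estimating a vector through phases in random directions follows Jordan [15] and Cornelissen, Hamoudi and Jerbi [7].
- Exchanging a register to implement an oracle call follows [5].
- Decomposing a query matrix according to volumes follows Nikolov, Talwar and Zhang [22], who used it for differential privacy.
- Maximal-volume elimination is described in [9].
- Our classical protocol is a chaining argument, similar to those in [4].

### 1.3 Our contributions

**Theorem 1.1.** *For every $A$, $p\in\{2,\infty\}$, $n$ and $\varepsilon$ as in Section 1.1,*
$$\mathcal C_{\rm cl}=\tilde\Theta\Big(n+\max_{m\le n}mH(\sqrt m\,\varepsilon)\Big),\qquad 
\mathcal C_{\rm qu}=\tilde\Theta\Big(n+\max_{m\le n}mH(m\varepsilon)\Big).$$
*The upper bounds need no shared randomness or prior entanglement. The lower bounds allow shared randomness, and the quantum lower bound allows arbitrary prior entanglement.*

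The main contribution is the quantum upper bound. To our knowledge, no bound that is near-optimal for every matrix was known for this problem. It is polylogarithmic in $d$ and $M$ apart from the entropy term, so it applies when the total communication is far below the dimension.

The table lists three consequences, up to polylogarithmic factors. They are derived in Section 4. The classical entries in the first two rows were already known.

| Queries | Classical | Quantum |
|---|---|---|
| $A=I$, $p=2$, $C=\varepsilon^{-2}\le nd$ | $n+C$ | $n+\min(C,\sqrt{Cd})$ |
| Frequencies or ranks, $p=\infty$, $d\ge1/\varepsilon$ | $n+\sqrt n/\varepsilon$ | $n+1/\varepsilon$ |
| Halfspaces on a cubic grid of $d\ge\varepsilon^{-2}$ points in $\mathbb R^r$, $p=\infty$, fixed $r\ge2$ | $n+n^{\frac1{r+1}}\varepsilon^{-\frac{2r}{r+1}}$ | $n+\varepsilon^{-\frac{2r}{r+1}}$ |

We also prove the quantum formula for an arbitrary error norm, provided $n\ge1/\varepsilon$ and with an additive $\tilde O(d)$ in the upper bound (Theorem 2.5). We do not know whether this additive term can be removed.

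## 2 Query-Sensitive DME Protocols

**Overview of our techniques.** We split $A$ into three parts. The first has low rank, and the clients send their contributions to it directly. The second factors through a Euclidean space. The server estimates it from a quantum state to which each client adds a phase, at a cost proportional to that client's $\ell_1$ norm. The third part has small variance and is estimated by classical sampling.

A single split suffices for $p=2$. For $p=\infty$, a split is accurate only on most queries, and which ones depends on the input. The server uses the samples to certify half of the queries, then chooses a new split for the rest. The clients never need to learn these later splits.

**Volumes.** Call $W$ *admissible* if $p=2$ and $W=I$, or if $p=\infty$ and $W$ is a nonnegative diagonal matrix of trace one. In both cases $|W^{1/2}y|\le\|y\|_p$. Writing $A_S$ for the columns in $S$, define
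$$v_k=\max_{W\text{ admissible},\ |S|=k}\det(A_S^TWA_S)^{1/2k},\qquad
\kappa(\delta)=\max\{k:v_k\ge\delta\sqrt k\}.$$
Here $v_k=0$ for $k>d$, and $\kappa(\delta)=0$ if no $k$ qualifies. We will work with
$$T_{\rm qu}(\varepsilon)=n+\max_{m\le n}m\kappa(m\varepsilon),\qquad 
T_{\rm cl}(\varepsilon)=n+\max_{m\le n}m\kappa(\sqrt m\,\varepsilon).$$

**Lemma 2.1.** *The sequence $v_k$ is non-increasing and $v_1=1$. For $\delta>0$ and $c\ge1$,*
$$\kappa(\delta/c)\le c^2(\kappa(\delta)+1),\qquad H(\delta)\ge\kappa(5\delta).$$
*In particular, $T(\varepsilon/c)\le2c^2T(\varepsilon)$ for both $T=T_{\rm qu}$ and $T=T_{\rm cl}$.*

*Proof.* The normalization of $A$ gives $v_1=1$. Let $G$ be positive definite of order $k$. Hadamard's inequality for $G^{-1}$ shows that $(\det G)^{k-1}$ is at most the product of the principal minors of order $k-1$. Hence $v_k\le v_{k-1}$.

Let $k=\kappa(\delta/c)$ and $j=\kappa(\delta)+1$. If $k\ge j$, then $\delta\sqrt k/c\le v_k\le v_j<\delta\sqrt j$. This gives the first inequality.

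Now let $k=\kappa(5\delta)\ge1$, and let $W,S$ attain $v_k$. The cube $[-1/k,1/k]^S$ lies in $B_1^d$, and its image under $W^{1/2}A$ has $k$-dimensional volume $(2v_k/k)^k$. A Euclidean ball of radius $\delta$ has volume at most $(\delta\sqrt{2\pi e/k})^k$. The balls around a maximal $\delta$-separated subset cover the image, so this subset has at least $(10/\sqrt{2\pi e})^k\ge2^k$ points. ∎

For $p=\infty$, let $\Delta_k$ be the largest value of $|\det A_{Q,S}|^{1/k}$ over $k\times k$ submatrices. Then
$$\Delta_k/\sqrt k\ \le\ v_k\ \le\ \sqrt{e/k}\,\Delta_k. \tag{1}$$
For the left side, take $W$ uniform on $Q$. For the right side, use the Cauchy–Binet formula and $\sum_{|Q|=k}\prod_{q\in Q}W_{qq}\le1/k!\le(e/k)^k$. Inequality (1) does not use the normalization of $A$.

**Splitting a matrix.** Small volumes give the three-part decomposition.

**Lemma 2.2.** *Let $0\le k_0<t$ be integers and $J=\lfloor\log t\rfloor+1$. Suppose that a matrix $G$ satisfies $\det(G_S^TG_S)^{1/2k}\le D/\sqrt k$ whenever $k_0<k=|S|\le t$. Then*
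$$G=G_0+B\Phi+R,$$
*where:*

- *$G_0$ is the orthogonal projection of $G$ onto a subspace of dimension at most $k_0$;*
- *the columns of $\Phi$ have norm at most $1$, and $\|B\|_F\le DJ$;*
- *the columns of $R$ have norm at most $D/\sqrt t$.*

*Proof.* Run Gram–Schmidt on the columns, always choosing the column farthest from the current span. Let $o_1,o_2,\dots$ be the resulting unit vectors and $\beta_1\ge\beta_2\ge\cdots$ the distances. If the span is exhausted, set the remaining $o_k$ and $\beta_k$ to zero.

The product $\beta_1\cdots\beta_k$ is the volume spanned by $k$ columns. Thus $\beta_k\le D/\sqrt k$ for $k_0<k\le t$. Every column is within distance $\beta_k$ of the span of $o_1,\dots,o_{k-1}$.

Let $G_0$ be the projection onto $o_1,\dots,o_{k_0}$, and let $R$ be the part orthogonal to $o_1,\dots,o_t$. The columns of $R$ have norm at most $\beta_t$.

Cover $\{k_0+1,\dots,t\}$ by at most $J$ disjoint intervals $[k,2k)$, starting at $k=k_0+1$. For $\ell\le t$ in such an interval, let the $\ell$th column of $B$ be $D\sqrt{J/k}\,o_\ell$, and put
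$$\Phi_{\ell j}=\frac{\sqrt k}{D\sqrt J}\langle o_\ell,Ge_j\rangle .$$
Each interval contributes at most $1/J$ to $|\Phi e_j|^2$ and at most $D^2J$ to $\|B\|_F^2$. ∎

**Sampling.** Let $n_i=\lceil\|X_i\|_1\rceil$, so that $\sum_in_i\le2n$. Each protocol starts with the clients sending these integers, after which clients with $n_i=0$ are ignored.

Let $P_i$ be the distribution on $\{0,\pm e_1,\dots,\pm e_d\}$ that gives probability $|X_{ij}|/n_i$ to $\operatorname{sign}(X_{ij})e_j$ and the remaining probability to $0$. To draw a *sample* $Z$, the server picks client $i$ with probability $n_i/2n$ and asks for a draw from $P_i$. If it picks nobody, then $Z=0$. A sample costs $O(\log 2d)$ bits and satisfies $\mathsf EZ=X/2$.

**Collecting phases.** We use the Hamiltonian simulation theorem of Low and Chuang [18] in the following form.

> Let $U$ be a unitary on a system and an ancilla, and let $|G\rangle$ be an ancilla state for which $K=\langle G|U|G\rangle$ is Hermitian. For $\tau\ge0$ and $0<\eta<1/2$, the operator $e^{-\mathrm i\tau K}$ can be applied to the system with trace-distance error $\eta$ using $O(\tau+\log(1/\eta))$ calls to controlled $U^{\pm1}$. All other gates act only on the ancilla and $O(1)$ further qubits.

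**Lemma 2.3.** *Let $\Phi\in\mathbb R^{h\times d}$ have columns of norm at most $1$. Only the server needs to know $\Phi$. Let $t\ge1$ be an integer and $0<\gamma<1/2$. With $O((t+n)\log^2(2nd/\gamma))$ qubits of communication, the server obtains an estimate within total variation distance $\gamma$ of $\Phi X+\xi$, where*
$$\mathsf E\,N(\xi)\le\frac3t\,\mathsf E\,N(g)$$
*for every seminorm $N$ on $\mathbb R^h$, and $g$ is a standard Gaussian vector.*

*Proof.* Put $\theta=\Phi X$ and $\alpha=t^{-1/2}$, so $|\theta|\le1$. The server prepares $ht^3$ qubits in the uniform superposition. Label the basis states by $z\in\{\pm1\}^{h\times t^3}$, and define $f(z)\in\mathbb R^d$ by
$$f_j(z)=\frac\alpha2\sum_{\ell,s}\Phi_{\ell j}z_{\ell s}.$$

*The ideal experiment.* Multiply $|z\rangle$ by $e^{-\mathrm i\langle X,f(z)\rangle}$. This rotates qubit $(\ell,s)$ about the $Z$ axis by the angle $\alpha\theta_\ell$. Measuring Pauli $Y$ on every qubit gives independent signs $y_{\ell s}$ with means $\sin(\alpha\theta_\ell)$. Set
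$$\hat\theta_\ell=\frac1{\alpha t^3}\sum_sy_{\ell s},\qquad \xi=\hat\theta-\theta.$$

Symmetrization, followed by the comparison of random signs with Gaussians, gives
$$\mathsf EN(\xi-\mathsf E\xi)\le\sqrt{2\pi}\,\mathsf EN(g)/t,$$
because $\sqrt{t^3}/(\alpha t^3)=1/t$. The bias satisfies $|\mathsf E\xi|\le\alpha^2/6=1/(6t)$. Jensen's inequality gives $N(b)\le\sqrt{\pi/2}\,|b|\,\mathsf EN(g)$ for every vector $b$. Adding the two bounds gives the claim on $\xi$.

*Truncation.* Let $\Lambda=t\sqrt{\ln(32d/\gamma^2)}$, and obtain $\bar f$ by clipping each coordinate of $f$ to $[-\Lambda,\Lambda]$. The squared coefficients of each $f_j$ sum to at most $t^2/4$. By Hoeffding's inequality, $\bar f(z)\ne f(z)$ for at most a fraction $\gamma^2/16$ of all $z$. Using $\bar f$ therefore changes the final state by at most $\gamma/2$ in norm.

*Implementation.* The phase factors over the clients:
$$e^{-\mathrm i\langle X,\bar f(z)\rangle}=\prod_ie^{-\mathrm i\langle X_i,\bar f(z)\rangle/n}.$$
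Client $i$ prepares $|G_i\rangle=\sum_\omega\sqrt{P_i(\omega)}\,|\omega\rangle|0\rangle$ on $O(\log2d)$ qubits. The server's unitary $U$, controlled on $z$ and $\omega$, applies to the last qubit the matrix
$$\begin{pmatrix}c&\sqrt{1-c^2}\\ \sqrt{1-c^2}&-c\end{pmatrix},\qquad c=\langle\omega,\bar f(z)\rangle/\Lambda .$$
Then $\langle G_i|U|G_i\rangle$ is diagonal, with entries $\langle X_i,\bar f(z)\rangle/(n_i\Lambda)$.

The client runs the simulation theorem with $\tau_i=n_i\Lambda/n$ and $\eta=\gamma/2n$. For each call to $U$, it sends its $O(\log 2d)$ qubits to the server and receives them back. All other gates are local to the client and independent of $\Phi$. Since $\sum_i\tau_i\le2\Lambda$, there are $O(\Lambda+n\log(2n/\gamma))$ calls in total. The errors add up to at most $\gamma$. ∎

### 2.1 The Quantum Protocol

Set
$$t=T_{\rm qu}(\varepsilon),\qquad k_0=\kappa(n\varepsilon),\qquad D=2\varepsilon t,\qquad J=\lfloor\log t\rfloor+1.$$
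Then $n(k_0+1)\le t\le n(d+1)$, so $k_0<t$ and $J=O(L)$. We claim that
$$\sqrt k\,v_k<D\qquad\text{for }k_0<k\le2t. \tag{2}$$

If $v_k<\varepsilon\sqrt k$, this is immediate. Otherwise let $m=\lfloor v_k/(\varepsilon\sqrt k)\rfloor$. Since $k>k_0$, we have $1\le m<n$. Also $k\le\kappa(m\varepsilon)$, so $mk\le t$. Hence $\sqrt k\,v_k<(m+1)\varepsilon k\le D$.

We next fix a matrix $A_0$ of rank at most $k_0$ that does not depend on the input.

For $p=2$, apply Lemma 2.2 to $A$, using (2). This gives $A=A_0+B\Phi+R$.

For $p=\infty$, choose a square submatrix $A_{Q,S}$ of order $k\le2t$ that maximizes $|\det A_{Q,S}|/D^k$. The empty submatrix is allowed and has value $1$. By (1) and (2), the maximizer has $k\le k_0$. Put
$$A_0=A_{\cdot,S}A_{Q,S}^{-1}A_{Q,\cdot},\qquad A'=A-A_0,$$
with $A_0=0$ if $k=0$.

The matrix $A'$ vanishes on the rows $Q$ and columns $S$. By the Schur complement formula, each of its other minors of order $j$ is, up to sign, a minor of $A$ of order $k+j$ divided by $\det A_{Q,S}$. For $j\le t$ we have $k+j\le2t$, so maximality gives
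$$\text{every minor of }A'\text{ of order }j\le t\text{ has absolute value at most }D^j. \tag{3}$$

The protocol is as follows.

**1. (Initialization)** Each client sends $n_i$.

**2. (Low-rank part)** Each client sends the coordinates of $A_0X_i$ in a fixed orthonormal basis of the range of $A_0$, rounded to multiples of $\varepsilon/d$.

**3. (Remaining part, $p=2$)** The server obtains an estimate $\hat\theta$ of $\Phi X$ from Lemma 2.3 and draws samples $Z_1,\dots,Z_t$. It estimates $(A-A_0)X$ by
$$B\hat\theta+\frac2t\sum_{s=1}^tRZ_s. \tag{4}$$

**4. (Remaining part, $p=\infty$)** The server keeps a set $V$ of unanswered rows, initially all of them. It repeats the following until $V$ is empty.

- Apply Lemma 2.2 to $A'_{V,\cdot}/\sqrt{|V|}$, with $0$ and $2D$ in place of $k_0$ and $D$. The hypothesis holds by (1) and (3). After rescaling, $A'_{V,\cdot}=B\Phi+R$, where the rows $B_q,R_q$ satisfy
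$$\frac1{|V|}\sum_{q\in V}|B_q|^2\le4D^2J^2,\qquad \frac1{|V|}\sum_{q\in V}R_{qj}^2\le\frac{4D^2}t\quad\text{for all }j. \tag{5}$$
- Compute (4) with a fresh run of Lemma 2.3 and fresh samples.
- *Accept* row $q$ if $|B_q|\le4DJ$ and $\sum_s(R_qZ_s)^2\le16D^2$. Keep the estimates of the accepted rows and remove these rows from $V$.

**5. (Output)** The server adds its estimates of $A_0X$ and $(A-A_0)X$.

Every run of Lemma 2.3 uses $\gamma=1/(100\log 2M)$.

*Cost.* The entries of $A_0$ have absolute value at most $1+D$. Step 2 therefore costs $\tilde O(nk_0)=\tilde O(t)$, and it has error at most $\varepsilon$. Computing (4) costs $\tilde O(t+n)=\tilde O(t)$.

By (5), each acceptance condition fails for at most a quarter of $V$, whatever samples are drawn. Step 4 thus ends after at most $\log 2M$ iterations. The total cost is $\tilde O(t)$.

*Error for $p=2$.* In the ideal experiment of Lemma 2.3, $\mathsf E|B\xi|\le3\|B\|_F/t\le6\varepsilon J$. The sampling term has mean $RX$ and mean square error at most $4D^2/t^2=16\varepsilon^2$. By Markov's inequality, the error is $O(\varepsilon L)$ with probability at least $9/10$.

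*Error for $p=\infty$.* Condition on the history before one iteration, which fixes $B,\Phi$ and $R$. Let $V'$ be the set of rows with $|B_q|\le4DJ$. In the ideal experiment,
$$\mathsf E\max_{q\in V'}|B_q\xi|\le\frac{12DJ}{t}\sqrt{2\ln 2M}=O(\varepsilon L^{3/2}). \tag{6}$$

For $q\in V'$, statement (3) for minors of order one gives $|R_{qj}|\le D+4DJ\le5DJ$ for every $j$. We now use the empirical Bernstein inequality [3]. For $t$ independent, identically distributed variables in an interval of length $b$, with empirical variance $\hat\sigma^2$, it bounds the error of the sample mean by
$$\sqrt{2\hat\sigma^2x/t}+3bx/t$$
with probability at least $1-3e^{-x}$.

Apply it to the variables $R_qZ_s$ for every $q\in V'$, whether or not $q$ is accepted. A choice $x=O(L)$ makes it hold for all these rows and all iterations with probability $0.99$. An accepted row has $\hat\sigma^2\le16D^2/t$, so its sampling error is $O(DJL/t)=O(\varepsilon L^2)$.

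Finally, sum (6) over the iterations and apply Markov's inequality. Replacing the ideal experiments by the real ones changes probabilities by at most $0.01$. With probability at least $9/10$, every row has error $O(\varepsilon L^{5/2})$.

The factor $L^{5/2}$ does not depend on $\varepsilon$. We may therefore run the protocol with $\varepsilon/O(L^{5/2})$ and apply Lemma 2.1. This proves the following theorem.

**Theorem 2.4.** *For $p\in\{2,\infty\}$, a protocol without prior entanglement achieves error $\varepsilon$ with probability $9/10$ using $\tilde O(T_{\rm qu}(\varepsilon))$ qubits.*

### 2.2 Arbitrary Norms

In this subsection the error $\hat X-X$ is measured in any norm on $\mathbb R^d$ with $\max_j\|e_j\|=1$. The entropy $H$ is defined with this norm, and hidden factors are polylogarithmic in $nd/\varepsilon$.

We use a consequence of the results of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [8].

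> For every norm on $\mathbb R^d$ there are an invertible matrix $B$ and linearly independent $u_1,\dots,u_k\in B_1^d$ such that the columns of $B^{-1}$ have Euclidean norm at most $1$ and
> $$\mathsf E\|Bg\|\le O(\log^{O(1)}2d)\cdot\nu,\qquad \nu=\operatorname{vol}_k\Big\{x:\Big\|\sum_jx_ju_j\Big\|\le1\Big\}^{-1/k}.$$

**Theorem 2.5.** *For every such norm and $n\ge1/\varepsilon$,*
$$\Omega\Big(n+\max_{m\le n}mH(2m\varepsilon)\Big)\le\mathcal C_{\rm qu}\le\tilde O\Big(d+n+\max_{m\le n}mH(2m\varepsilon)\Big).$$

*Proof.* The lower bound is Theorem 3.1 below. For the upper bound, use Lemma 2.3 with $\Phi=B^{-1}$, $\gamma=1/20$ and $t=\lceil60\,\mathsf E\|Bg\|/\varepsilon\rceil$, and output $B\hat\theta$. By Markov's inequality this succeeds with probability $9/10$. It costs $\tilde O(n+\nu/\varepsilon)$.

Comparing the volume of the cube $[-1/k,1/k]^k$ with that of the ball defining $\nu$ gives $H(\nu/k)\ge k$. In particular $\nu/k<2$, since $B_1^d$ has diameter $2$.

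If $\nu<2k\varepsilon$, then $\nu/\varepsilon<2d$. Otherwise $m=\lfloor\nu/(2k\varepsilon)\rfloor$ satisfies $1\le m\le1/\varepsilon\le n$, and $\nu/\varepsilon\le4mk\le4mH(2m\varepsilon)$. ∎

### 2.3 The Classical Protocol

We return to $p\in\{2,\infty\}$. Split $X_i$ into $n_i$ equal vectors, and add zeros to obtain exactly $2n$ vectors $x_a\in B_1^d$. Their average is $X/2$.

Let $b=\lfloor\log n\rfloor$ and $\delta_j=2^{j/2}\varepsilon'$ for $0\le j\le b$. Let $\pi_j(x)$ be a nearest point to $x$ in a maximal $\delta_j$-separated subset of $B_1^d$, for the distance $\|A(x-x')\|_p$. It is within $\delta_j$ of $x$ and takes $\lceil H(\delta_j)\rceil$ bits to send.

The server collects $\pi_b(x_a)$ for every $a$ and averages these vectors. For each $j<b$, it draws $2^j$ independent uniform indices $a$, collects $\pi_j(x_a)$ and $\pi_{j+1}(x_a)$, and averages their differences. The sum of all these averages is an unbiased estimate of the average of $\pi_0(x_a)$, which is within $\varepsilon'$ of $X/2$. The server doubles the sum and applies $A$.

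Each difference at level $j$ has length at most $3\delta_j$. This level therefore has expected error $O(\varepsilon'\sqrt{\log 2M})$, by a variance calculation for $p=2$ and by Hoeffding's inequality for $p=\infty$. It costs $O(2^j(H(\delta_j)+L))$ bits. Level $b$ obeys the same cost bound because $2n\le4\cdot2^b$. Summing over levels and using Markov's inequality gives the next theorem.

**Theorem 2.6.** *For $p\in\{2,\infty\}$ and some $\varepsilon'=\varepsilon/O(L^{3/2})$,*
$$\mathcal C_{\rm cl}=\tilde O\Big(n+\max_{m\le n}mH(\sqrt m\,\varepsilon')\Big).$$

## 3 Lower Bounds

We prove one lower bound for each model.

**Theorem 3.1.** *For every error norm considered above, and with arbitrary prior entanglement,*
$$\mathcal C_{\rm qu}=\Omega\Big(n+\max_{m\le n}mH(2m\varepsilon)\Big).$$

**Theorem 3.2.** *For $p\in\{2,\infty\}$, and with shared randomness, $\mathcal C_{\rm cl}=\tilde\Omega(T_{\rm cl}(\varepsilon))$.*

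These theorems complete the characterization.

*Proof of Theorem 1.1.* Apply Theorems 2.4 and 3.1 with one client and error $\min(\delta,1)/2$. Together with Lemma 2.1, they give
$$\kappa(5\delta)\le H(\delta)\le\tilde O(\kappa(\delta)+1)\qquad\text{for all }\delta\ge\varepsilon'.$$
By Lemma 2.1 again, $H(\delta)+1$ and $\kappa(\delta)+1$ agree up to polylogarithmic factors. So the two expressions in Theorem 1.1 are $\tilde\Theta(T_{\rm cl})$ and $\tilde\Theta(T_{\rm qu})$. A polylogarithmic change in $\varepsilon$ changes them only by a polylogarithmic factor. Theorems 2.4, 2.6, 3.1 and 3.2 now give the result. ∎

**Input distribution.** Both proofs fix $m\le n$ and independent random vectors $x_1,\dots,x_m\in B_1^d$. Client $i\le m$ receives $(n/m)x_i$, and the other clients receive zero. Then $F_1\le n$ and $X=\frac1m\sum_ix_i$.

*Proof of Theorem 3.1.* Suppose first that the cost is below $n/10$. On the zero input, some link $i$ is then unused with probability above $0.9$. The probability that this link is unused and the output lies in a given set does not depend on $X_i$.

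Choose $e_j$ of norm one in the error metric, and consider the inputs $X_i=\pm ne_j$ with all other vectors zero. Their sets of correct answers are disjoint. The protocol fails on one of them with probability at least $0.45$, a contradiction. So the cost is at least $n/10$.

For the second term, let each $x_i$ be uniform on a $2m\varepsilon$-separated set $\mathcal P$ of size $2^{H(2m\varepsilon)}$. A correct output, together with the other inputs, determines $x_i$. We bound the traffic on link $i$ by a standard argument; compare [6].

By teleportation, we may assume that all messages are classical, at twice the cost. Let $c_i$ be the expected number of bits on link $i$. Treat the server and the other clients as a single decoder of $x_i$. With probability at least $0.4$, the decoder is correct and the transcript $\pi$ on the link has length at most $2c_i$.

For the shared state $|\psi\rangle$,
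$$\Pr[\text{transcript }\pi,\ \text{guess }x'\mid x_i=x]=\langle\psi|E_\pi(x)\otimes F_{\pi,x'}|\psi\rangle .$$
These operators describe each side's behavior when the other side's messages are replayed from $\pi$. Hence $0\preceq E_\pi(x)\preceq I$, $F_{\pi,x'}\succeq0$ and $\sum_{x'}F_{\pi,x'}\preceq I$.

Each transcript therefore contributes at most $1/|\mathcal P|$ to the success probability. So $0.4\le2^{2c_i+1}/|\mathcal P|$, which gives $c_i\ge(H(2m\varepsilon)-3)/2$. Sum over $i\le m$ and absorb the constant using the bound $n/10$. ∎

*Proof of Theorem 3.2.* The term $n$ follows from Theorem 3.1. Fix $m$ with $k=\kappa(10\sqrt m\,\varepsilon)\ge1$, and let $W,S$ attain $v_k$. Draw $x_i$ uniformly from $[-1/k,1/k]^S$ and put $Y_i=W^{1/2}Ax_i$. These vectors are uniform on a $k$-dimensional parallelepiped of diameter at most $2$. Their differential entropy is $k\log(2v_k/k)$.

Repeat the protocol $O(\log(1/\varepsilon))$ times, and select an answer within $2\varepsilon$ of more than half of the answers, if there is one. The error is at most $3\varepsilon$, except with probability $\varepsilon^2/4$. Multiply the answer by $W^{1/2}$ and project it onto the parallelepiped. This estimates $\frac1m\sum_iY_i$ with mean square error at most $10\varepsilon^2$.

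Let $\Pi$ consist of the transcript and all random coins. As in [12], the rectangle property makes the $Y_i$ independent given $\Pi$, so their conditional variances add. Thus
$$\sum_i\mathsf E\big|Y_i-\mathsf E[Y_i\mid\Pi]\big|^2\le10m^2\varepsilon^2 .$$
Gaussians maximize entropy for a given variance. By Jensen's inequality,
$$\sum_ih(Y_i\mid\Pi)\le\frac{mk}2\log\frac{20\pi e\,m\varepsilon^2}{k}.$$

The coins are independent of the inputs, so the expected transcript length is at least
$$I(Y_1,\dots,Y_m;\Pi)\ge\frac{mk}2\log\frac{v_k^2}{5\pi e\,km\varepsilon^2}\ge\frac{mk}2 .$$
Dividing by the number of repetitions and maximizing over $m$ gives $\tilde\Omega(T_{\rm cl}(10\varepsilon))$. Lemma 2.1 completes the proof. ∎

## 4 Applications

We derive the table in Section 1.3 by computing $\kappa$ and substituting it into $T_{\rm cl}$ and $T_{\rm qu}$.

### 4.1 Sparse DME

For $A=I$ and $p=2$, we have $v_k=1$ for $k\le d$. Hence $\kappa(\delta)=\min(d,\lfloor\delta^{-2}\rfloor)$. Let $C=\varepsilon^{-2}\le nd$. The classical maximum has order $C$. The quantum maximum has order $\max_{m\le n}\min(md,C/m)$, which is $\Theta(\min(C,\sqrt{Cd}))$.

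In the notation of [12], $F_2=\sum_i|X_i|^2$ and the sparseness is $s=F_1^2/(ndF_2)$. Squared error $F_2/n^2$ corresponds to $C=nds$. With probability $9/10$, this accuracy is therefore reached with $\tilde O(n+d\sqrt{ns})$ qubits.

### 4.2 Frequencies and Ranks

Frequencies correspond to the identity matrix and ranks to the triangular all-ones matrix. Both are totally unimodular and have a minor equal to $1$ of every order $k\le d$. By (1), $v_k=\Theta(k^{-1/2})$. So $\kappa(\delta)=\Theta(1/\delta)$ for $1/d\le\delta\le1$, which gives the second row.

### 4.3 Halfspaces

Fix $r\ge2$ and put $a=\frac12-\frac1{2r}$. A grid of $d$ points has $d^{O(r)}$ distinct halfspace queries. Any $k$ points have halfspace discrepancy $O(k^a)$ [19]. The determinant bound [17] says that $|\det|^{1/k}$ of a $k\times k$ matrix is at most twice its hereditary discrepancy. Thus $\Delta_k=O(k^a)$.

Conversely, a cubic subgrid of $k$ points has discrepancy $\Omega(k^a)$ [1]. By [20], the discrepancy of a set system is at most a polylogarithmic factor times the largest determinant root of a square submatrix. So $\Delta_j=\tilde\Omega(k^a)$ for some $j\le k$, and the upper bound on $\Delta_j$ forces $j=\tilde\Omega(k)$.

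By (1) and Lemma 2.1,
$$\kappa(\delta)=\tilde\Theta\big(\delta^{-2r/(r+1)}\big)\qquad\text{for }\varepsilon\le\delta\le1 .$$
Up to polylogarithmic factors, the quantum maximum is attained at $m=1$ and the classical one at $m=\min(n,\lfloor\varepsilon^{-2}\rfloor)$. This gives the last row.

## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

[2] J. van Apeldoorn. Quantum probability oracles & multidimensional amplitude estimation. *TQC*, 2021.

[3] J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

[4] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.

[5] H. Buhrman, R. Cleve, A. Wigderson. Quantum vs. classical communication and computation. *STOC*, 1998.

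[6] R. Cleve, W. van Dam, M. Nielsen, A. Tapp. Quantum entanglement and the communication complexity of the inner product function. *QCQC*, 1998.

[7] A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

[8] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.

[9] S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 2001.

[10] M. Gragera Garcés, L. Pira. Quantum ring all-reduce: communication and privacy advantages for distributed learning. arXiv:2606.20344, 2026.

[11] S. Heinrich. On the power of quantum algorithms for vector valued mean computation. arXiv:quant-ph/0403109, 2004.

[12] Z. Huang, Z. Huang, Y. Wang, K. Yi. Optimal sparsity-sensitive bounds for distributed mean estimation. *NeurIPS*, 2019.

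[13] Z. Huang, K. Yi. The communication complexity of distributed ε-approximations. *FOCS*, 2014.

[14] Z. Huang, K. Yi, Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. *PODS*, 2012.

[15] S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Physical Review Letters*, 2005.

[16] F. Le Gall, D. Suruga. Bounds on oblivious multiparty quantum communication complexity. arXiv:2210.15402, 2022.

[17] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

[18] G. H. Low, I. Chuang. Hamiltonian simulation by qubitization. *Quantum*, 2019.

[19] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 1995.

[20] J. Matoušek. The determinant bound for discrepancy is almost tight. *Proceedings of the AMS*, 2013.

[21] A. Montanaro, C. Shao. Quantum communication complexity of linear regression. arXiv:2210.01601, 2022.

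[22] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[23] A. T. Suresh, F. X. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. *ICML*, 2017.

[24] D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. *STOC*, 2012.
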